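# Minimum Equation Systems and Facets of Higher-Order Target Visitation Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Target Visitation Problem (TVP) on $n$ sites can be modeled with variables for immediate succession and variables for the relative order of up to $k$ sites. For $k=3$, Mallach determined a minimum equation system of the associated polytope, found exceptional equations for $n=4$, and identified $O(n^3)$ facets. We give a minimum equation system for all $n>k\ge3$. Exceptional equations occur exactly if $n=k+1$, and the degree inequalities define facets exactly if $n\ge k+2$. In the latter range, so does every inequality of a natural formulation of order $k$. For $k=3$, we characterize the valid inequalities with nonnegative succession coefficients that define facets after at least five sites are added. As a consequence, every facet of the cut polytope on $m\ge3$ nodes that avoids the origin yields a facet-defining strengthened subtour elimination constraint for $n\ge m+6$. Finally, the number of facets is $n^{\Theta(n^k)}$ for each fixed $k\ge3$.

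**2012 ACM Subject Classification** Mathematics of computing → Combinatorial optimization; Mathematics of computing → Integer programming

**Keywords and phrases** Target visitation problem, Extended formulations, Dimension, Facets, Zero-lifting

## 1 Introduction

An instance of the Target Visitation Problem consists of $n$ sites, rewards $p_{ij}$ and costs $c_{ij}$. A route through all sites earns $p_{ij}$ if it visits $i$ at some time before $j$, and it pays $c_{ij}$ if it proceeds directly from $i$ to $j$. A route of maximum net gain is sought. The problem was posed by Grundel and Jeffcoat [7], and it contains both the Linear Ordering Problem and the Asymmetric Hamiltonian Path Problem.

Hildenbrandt [8, 9] strengthened the basic integer program by variables for the order of three sites. Mallach [11] repaired this formulation and studied its polytope $P^n_{\mathrm{TVE}}$. His central theorem gives a minimum equation system for $n\ge5$, whereas three more equations are needed for $n=4$. He deduces that the degree inequalities ($n\ge5$) and a class of linking inequalities ($n\ge4$) define facets, and he asks for further facets when $n\ge5$. The base cases of these results were verified computationally.

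Here, we consider the polytope $P^n_k$ whose variables record the order of up to $k\ge3$ sites, so that $P^n_3$ is $P^n_{\mathrm{TVE}}$. Our main result, Theorem 4, is a minimum equation system for all $n>k$. It shows that the anomaly at four sites recurs at every order, precisely for $n=k+1$. Theorems 9 and 10 extend both facet theorems of [11] to all these orders and add further classes for $n\ge k+2$. No proof depends on a computation.

We also go beyond [11] for $P^n_{\mathrm{TVE}}$ itself. Theorem 12 is an exact criterion for zero-lifting by at least five sites. Theorem 13 turns facets of cut polytopes into an explicit exponential family of facets, and Theorem 14 shows that there are $n^{\Theta(n^3)}$ facets in total.

Section 2 fixes the notation and reviews earlier work. The formulations are stated in Section 3, and their equations and inequalities are analyzed in Section 4. Section 5 treats the large families of facets, and Section 6 concludes.

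## 2 Preliminaries and Related Work

A *word* is a sequence of distinct sites from $[n]=\{1,\dots,n\}$, and $\bar w$ is the reversal of the word $w$. An *ordering* of $S\subseteq[n]$ is a word consisting of all sites of $S$. We write $\Pi(S)$ for the set of these orderings and $\pi|_S$ for the ordering that $\pi$ induces on $S$.

We regard variables as functions on orderings. Let $x_{ij}(\pi)=1$ if $j$ directly follows $i$ in $\pi$, and let $z_w(\pi)=1$ if $w$ is a subsequence of $\pi$. Both are zero otherwise. In particular, $z_w$ is the constant $1$ if $|w|\le1$. The variables of [11] are $y_{ij}=z_{ij}$ and $b_{ij\ell}=y_{ij}y_{j\ell}=z_{ij\ell}$.

It is convenient to add a depot $0$, to put $S_0=S\cup\{0\}$, and to abbreviate
$$x_{0j}:=1-\sum_{i\in[n]\setminus\{j\}}x_{ij},\qquad x_{i0}:=1-\sum_{j\in[n]\setminus\{i\}}x_{ij}.$$
These functions indicate that $j$ is first and that $i$ is last. The two indices of an $x$-variable are always distinct. For $i,j\in S_0$, let $x^S_{ij}(\pi):=x_{ij}(\pi|_S)$. This is the sum of the $z_\sigma$ over all $\sigma\in\Pi(S)$ such that $j$ directly follows $i$ in $0\sigma0$.

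Let $F_k(S)$ be the span of the functions $z_w$, where $w$ has at most $k$ sites, all from $S$. Put $F_k=F_k([n])$, and let $L_k$ be the span of $F_k$ and all $x_{ij}$. If the sites of $S$ are kept consecutive and all other sites are fixed, then a function in $F_k$ becomes a function in $F_k(S)$. We define
$$P^n_k:=\operatorname{conv}\left\{\big((x_{ij}(\pi))_{i,j\in[n]},\,(z_w(\pi))_{2\le|w|\le k}\big):\pi\in\Pi([n])\right\}.$$
Thus $L_k$ is the space of affine functions on the vertices of $P^n_k$. Apart from the redundant coordinates $y_{ji}=1-y_{ij}$, we have $P^n_3=P^n_{\mathrm{TVE}}$.

An ordering is *tight* for a valid inequality $g\ge0$ if $g$ vanishes on it. We use the standard criterion that, for $g\neq0$, the inequality defines a facet if and only if every affine function vanishing on all tight vertices is a multiple of $g$ on the polytope.

The closest earlier results are those of [11] described above. They build on the work of Hildenbrandt [8, 9], who also carried facets of small polytopes in the $(x,y)$-space over to more sites. Without the $x$-variables, the linear structure is known: the spaces $F_k$ and their connection to derangements appear in Reiner, Saliola and Welker [12] and in Clémençon, Jakubowicz and Sibony [3]. The latter paper also uses commutators of words, which vanish when a letter is deleted. Our concern is how $F_k$ interacts with the $x$-variables, on the polytope and on its faces.

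Strengthening subtour elimination constraints by precedence variables goes back to Gouveia and Pires [6]. Maksimenko [10] realized Boolean quadric polytopes as faces of linear ordering polytopes, and we use an embedding of this type in higher degree. Castillo and Ferroni [2] recently constructed 0/1-polytopes with almost factorially many facets in terms of their dimension.

## 3 Integer Programming Formulations of Order $k$ for the TVP

From now on, let $n>k\ge3$. For a word $w$ and a site $u$ not in $w$, let $I(w,u)$ be the set of words obtained by inserting $u$ into $w$. The formulation of order $k$ maximizes $\sum_{i\ne j}(p_{ij}z_{ij}-c_{ij}x_{ij})$ over all binary $(x,z)$ with

$$\sum_{i,j\in[n]}x_{ij}=n-1,\tag{1}$$
$$\sum_{w'\in I(w,u)}z_{w'}=z_w\qquad\text{for }1\le|w|<k,\ u\notin w,\tag{2}$$
$$x_{ij}\ge0\qquad\text{for }i,j\in[n]_0,\tag{3}$$
$$z_\sigma\ge0\qquad\text{for }|\sigma|=k,\tag{4}$$
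$$x_{ij}\le x^S_{ij}\qquad\text{for }|S|=k,\ i,j\in S_0.\tag{5}$$

Its solutions are the vertices of $P^n_k$. Indeed, (2) selects compatible orderings of all sets of at most $k$ sites, and these stem from a single ordering $\pi$ because $k\ge3$. By (5), $x_{ij}=0$ unless $j$ directly follows $i$ in $\pi$, and (1) sets the remaining $x$-variables to one.

The instances of (3) that involve the depot are the degree inequalities. For $k=3$, the instances of (5) without the depot are the linking inequalities $x_{ij}\le b_{ij\ell}+b_{\ell ij}$. Those with the depot extend the inequalities (24) and (25) of [11], which are listed there for $n=4$.

The equations (2) are linearly dependent, so we make a selection. Call a site of a word *removable* if it is larger than all earlier sites and is either last or followed by a larger site. A word without removable sites is *reduced*; this includes the empty word. For each non-reduced $w$ with $2\le|w|\le k$, let $u$ be its first removable site, and *select* the instance of (2) that inserts $u$ into $w-u$, the word $w$ with $u$ deleted.

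Let $D_r$ be the number of derangements of $r$ elements. The dimension in the next lemma is known [3, 12]. We include a proof because we need the explicit equations.

► **Lemma 1.** *The functions $z_w$ with $w$ reduced and $|w|\le k$ form a basis of $F_k$, and $\dim F_k=\sum_{r=0}^k\binom nrD_r$. The selected equations form a basis of the valid equations for $P^n_k$ that contain no $x$-variable.*

**Proof.** If $u$ is removable in $w$, then $w$ is the lexicographically smallest word of $I(w-u,u)$. So the selected equation expresses $z_w$ by a shorter word and by lexicographically larger words on the same sites. The selected equations are therefore triangular, and they reduce every affine expression in $z$ to one in the reduced words.

Cut a word before each left-to-right maximum and read the pieces as cycles. This is Foata's bijection between the orderings and the permutations of a set, and it maps removable sites to fixed points. Hence each $r$-set has $D_r$ reduced orderings, and there are $\sum_r\binom nrD_r=n!$ reduced words altogether. By the reduction above, applied to words of all lengths, their functions span the $n!$-dimensional space of all functions on $\Pi([n])$. They are thus linearly independent, and all claims follow. ◀

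## 4 Polyhedral Results for $P^n_k$

Our tool is a family of signed sums of orderings. We multiply words by concatenation, put $[p,q]=pq-qp$, and extend functions linearly to formal sums. A *bracket* is an iterated commutator of at least two distinct sites. A *test* is a product of brackets and single sites that uses each site once. Its *weight* is the number of sites that occur in brackets.

For $w=w_1\cdots w_r$, let
$$\lambda(w)=[\cdots[[w_1,w_2],w_3],\dots,w_r],$$
with $\lambda(w_1)=w_1$. The words of $\lambda(w)$ arise from $w_1$ by attaching $w_2,\dots,w_r$ in turn, either on the right or, with a change of sign, on the left. Induction on $r$ gives two properties.

- **(B1)** The only word of $\lambda(w)$ starting with $w_1$ is $w$, with sign $1$. The only one ending with $w_1$ is $\bar w$, with sign $(-1)^{r-1}$.
- **(B2)** If $r\ge2$, the signs sum to zero. The signed number of words starting with $v$ is $1$ for $v=w_1$, $-1$ for $v=w_2$, and $0$ otherwise. For words ending with $v$, these numbers are multiplied by $(-1)^{r-1}$.

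For $A=\sum_{u,v\in[n]}\alpha_{uv}x_{uv}$ and four distinct sites, put
$$R(u,u';v,v')=\alpha_{uv}-\alpha_{uv'}-\alpha_{u'v}+\alpha_{u'v'}.$$

► **Lemma 2.** *Let $w=uu'\cdots$ and $w'=vv'\cdots$ denote words of length at least two.*

1. *Every $f\in F_k$ vanishes on every test of weight greater than $k$. This holds for any number of sites and any order.*
2. *On a test $\rho\,\lambda(w)\lambda(w')\rho'$, with possibly empty words $\rho,\rho'$, the function $A$ has the value $(-1)^{|w|-1}R(u,u';v,v')$.*
3. *If all values $R$ vanish, then $\alpha_{uv}=-\mu_u-\nu_v$ for some $\mu,\nu\in\mathbb R^n$. Hence $A$ differs by a constant from $\sum_u(\mu_ux_{u0}+\nu_ux_{0u})$. On tests of the forms $e\lambda(w)$, $\lambda(w)e$ and $\lambda(w)$, where $e$ is a site, its values are, respectively,*
$$\pm(\mu_u-\mu_{u'}),\qquad \nu_u-\nu_{u'},\qquad \nu_u-\nu_{u'}-(-1)^n(\mu_u-\mu_{u'}).$$

**Proof.** (1.) A word $\sigma$ of length at most $k$ misses some bracketed site. Deleting this site from all words of the test does not affect the value of $z_\sigma$. It turns the bracket into zero, because the empty word commutes with everything.

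(2.) A pair of consecutive positions other than the junction of the two brackets is independent of at least one of them. It contributes zero, since the signs of that bracket sum to zero. The junction contributes the stated value by (B2).

(3.) The difference $d(u,u')=\alpha_{uv}-\alpha_{u'v}$ does not depend on $v\notin\{u,u'\}$. As $n\ge4$, any three sites admit a common $v$, so $d(u,u')+d(u',u'')=d(u,u'')$. Thus $d(u,u')=\mu_{u'}-\mu_u$ for some $\mu$, and $\alpha_{uv}+\mu_u$ depends only on $v$. The three values follow from (B2). ◀

The exceptional equations of [11] for four sites are an instance of inclusion and exclusion.

► **Theorem 3.** *If $n=k+1$, the following equations are valid for $P^n_k$, where $w$ ranges over the words that avoid $i$ and have length $0,\dots,n-2$:*
$$x_{i0}+(-1)^nx_{0i}=\sum_w(-1)^{|w|}z_{iw}\qquad\text{for all }i\in[n].\tag{6}$$

**Proof.** Expand $x_{i0}=\prod_{j\ne i}(1-z_{ij})$ and use $\prod_{j\in T}z_{ij}=\sum_{w\in\Pi(T)}z_{iw}$. The term for $T=[n]\setminus\{i\}$ is $(-1)^{n-1}x_{0i}$. ◀

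For $n=4$, these are the equations (23) of [11]. There are no other exceptions.

► **Theorem 4.** *Let $k\ge3$. If $n\ge k+2$, then (1) and the selected equations (2) constitute a minimum equation system for $P^n_k$. If $n=k+1$, such a system is obtained by adding (6) for $i=1,\dots,n-1$.*

**Proof.** The $x$-coefficients of the valid equations form the space $K$ of all $\alpha$ with $A=\sum\alpha_{uv}x_{uv}\in F_k$. By Lemma 1, it suffices to show that the $x$-coefficients of (1), together with those of the stated instances of (6) if $n=k+1$, are a basis of $K$.

Let $\alpha\in K$. Any four distinct sites $u,u',v,v'$ can be completed to a test $\lambda(uu'\cdots)\lambda(vv'\cdots)$ of weight $n>k$. By Lemma 2, all values $R$ vanish, and $\alpha_{uv}=-\mu_u-\nu_v$.

If $n\ge k+2$, the tests $e\lambda(w)$ and $\lambda(w)e$ have weight $n-1>k$. So $\mu$ and $\nu$ are constant, and $\alpha$ is a multiple of the coefficient vector of (1).

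If $n=k+1$, the tests $\lambda(w)$ show that $\nu-(-1)^n\mu$ is constant. After shifting $\mu$, we have
$$\alpha_{uv}=\theta-\mu_u-(-1)^n\mu_v\quad\text{with }\theta\in\mathbb R\text{ and }\mu_n=0.$$
This is $\theta$ times the $x$-coefficient vector of (1), plus the sum over $i<n$ of $\mu_i$ times that of (6). These $n$ vectors are independent. Indeed, if $\alpha=0$, comparing $\alpha_{uv}$ with $\alpha_{u'v}$ shows that $\mu$ is constant, whence $\mu=0$ and $\theta=0$. ◀

Since $\dim P^n_k=\dim F_k+n(n-1)-\dim K-1$, we obtain the dimension.

► **Corollary 5.** *For $k\ge3$,*
$$\dim P^n_k=\sum_{r=2}^k\binom nrD_r+\begin{cases}n(n-1)-1&\text{if }n\ge k+2,\\ n(n-2)&\text{if }n=k+1.\end{cases}$$

For $k=3$ and $n=4,5,6$, this gives $22$, $49$ and $84$, in agreement with the computations in [11].

► **Corollary 6.** *Let $n\ge k+2$. If $\sum_{u,v\in[n]_0}\alpha_{uv}x_{uv}\in F_k$, then $\alpha_{uv}-\alpha_{u0}-\alpha_{0v}$ is the same for all distinct $u,v\in[n]$. If $|T|\le n-2$, the functions $x_{uv}$ with $u,v\in T_0$ are linearly independent modulo $F_k$.*

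**Proof.** The first claim follows from Theorem 4 by substituting for the depot variables. For the second, apply the first to coefficients supported on $T_0$. Two sites outside $T$ show that the common value is zero. Pairs with one site in $T$ give $\alpha_{u0}=\alpha_{0v}=0$, and pairs within $T$ then give $\alpha_{uv}=0$. ◀

We turn to the inequalities. The next two lemmas restrict the $x$-part and the $z$-part of a function that vanishes on many orderings.

► **Lemma 7.** *Let $n\ge k+2$, and let $i,j\in[n]$ be distinct. If $h\in L_k$ vanishes whenever $j$ precedes $i$, then $h\in F_k+\operatorname{span}\{x_{ij},x_{0i},x_{j0}\}$.*

**Proof.** Write $h=f+A$ with $f\in F_k$. In the tests $j\lambda(w)\lambda(w')$ and $\lambda(w)\lambda(w')i$, the site $j$ always precedes $i$. The same holds for $\lambda(w)\lambda(w')$ with $j\in w$ and $i\in w'$. All these tests have weight greater than $k$. So $R(u,u';v,v')=0$ if the four sites miss $i$ or miss $j$, and also if $j\in\{u,u'\}$ and $i\in\{v,v'\}$. With a fifth site $e$, we further get
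$$R(i,j;v,v')=R(i,e;v,v')+R(e,j;v,v')=0,$$
and likewise $R(u,u';i,j)=0$.

Up to sign, only the values $R(i,u;j,v)$ remain, and these are the ones that involve $\alpha_{ij}$. Changing $u$ alone or $v$ alone alters such a value by one already known to vanish. As at least three sites are available for $u\ne v$, these changes connect all pairs $(u,v)$. So all $R(i,u;j,v)$ equal one number $\theta$, and Lemma 2 applied to $A-\theta x_{ij}$ gives
$$h\in F_k+\theta x_{ij}+\sum_u(\mu_ux_{u0}+\nu_ux_{0u}).$$
The tests $j\lambda(w)$ show that $\mu$ is constant outside $j$, and the tests $\lambda(w)i$ show that $\nu$ is constant outside $i$. The claim follows from $\sum_ux_{u0}=\sum_ux_{0u}=1$. ◀

► **Lemma 8.** *Let $|S|=k$ and $i,j\in S_0$. If $f\in F_k$ vanishes wherever $x^S_{ij}=0$, then $f(\pi)$ depends only on $\pi|_S$.*

**Proof.** We first show that a function $\varphi\in F_{k-1}(S)$ with this vanishing property is zero. Let $\sigma\in\Pi(S)$ have $x_{ij}(\sigma)=1$. If $\sigma=\rho\,ij\,\rho'$, take the test $[\lambda(i\bar\rho),\lambda(j\rho')]$ on $S$. If $i=0$, take $\lambda(\sigma)$, and if $j=0$, take $\lambda(\bar\sigma)$. The test has weight $k$, and by (B1) its only word with $x_{ij}=1$ is $\sigma$. Hence $\varphi(\sigma)=0$.

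Now use induction on the number of sites outside $S$, the case of none being trivial. Let $u\notin S$ and $v\ne u$. For an ordering of $[n]\setminus\{u\}$, let $\Delta$ be the value of $f$ when $u$ is inserted directly before $v$, minus its value when $u$ is inserted directly after $v$. Only terms $z_w$ with $u,v\in w$ contribute, so $\Delta\in F_{k-1}([n]\setminus\{u\})$. Moreover, $\Delta$ vanishes wherever $x^S_{ij}=0$. By induction, it depends only on the ordering of $S$. So it lies in $F_{k-1}(S)$ and is zero. Thus moving a site outside $S$ never changes $f$. ◀

► **Theorem 9.** *For $k\ge3$ and $n\ge k+2$, all inequalities (3), (4) and (5) define facets of $P^n_k$.*

**Proof.** Write the inequality as $g\ge0$, and let $h\in L_k$ vanish on all tight orderings.

*The inequalities (4).* Let $\sigma=ij\ell\cdots\in\Pi(S)$. Lemma 7 applies to $(i,j)$ and to $(j,\ell)$. The two resulting triples of $x$-variables are disjoint, so $h\in F_k$ by Corollary 6 with $T=\{i,j,\ell\}$. By Lemma 8, $h$ depends only on $\pi|_S$. It is therefore a multiple of $z_\sigma$.

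*The inequalities (3) and (5).* Here $g=x_{ij}$ or $g=x^S_{ij}-x_{ij}$. In the former case, choose any $k$-set $S$ with $i,j\in S_0$. In both cases, all orderings with $x^S_{ij}=0$ are tight, and every ordering of $S$ extends to a tight ordering of $[n]$. By Lemma 8, a function in $F_k$ that vanishes on all tight orderings is thus zero. So it suffices to show that $h\in F_k+\operatorname{span}\{x_{ij}\}$.

If $j=0$, apply Lemma 7 to $(u,i)$ for two different sites $u\in S\setminus\{i\}$. The two triples share only $x_{i0}$, and Corollary 6 gives the claim. The case $i=0$ follows by reversing all orderings.

Now let $i,j\ne0$. By Lemma 7, after subtracting a multiple of $g$, we have $h=f+\nu x_{0i}+\mu x_{j0}$ with $f\in F_k$. We prove $\mu=0$; then $\nu=0$ follows by reversal.

For (5), take a test $e\lambda(ij\cdots)$. In all its words, $i$ and $j$ are adjacent, so all of them are tight. Its weight is $n-1$, so $h$ has the value $\pm\mu$ on it. Hence $\mu=0$.

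For (3), choose an ordering $\pi=e\,ij\,\rho$. It is the only non-tight word in each of the tests $\lambda(ie)\lambda(j\rho)$ and $e[i,\lambda(j\rho)]$. On the first test, $f$, $x_{0i}$ and $x_{j0}$ all vanish, so $h(\pi)=0$. On the second, $f$ and $x_{0i}$ vanish, while $x_{j0}$ has the value $\pm1$. Hence $\pm\mu=h(\pi)=0$. ◀

The bound on $n$ is best possible for (3), whereas the linking inequalities also define facets in the exceptional case.

► **Theorem 10.** *Let $k\ge3$ and $n=k+1$. No inequality (3) defines a facet of $P^n_k$. Every inequality (5) with $i,j\ne0$ does.*

**Proof.** Let $i,j\in[n]$ be distinct. In the expansion of $x_{ji}=z_{ji}\prod_{u\ne i,j}(1-z_{jui})$, the term involving all sites is $(-1)^nx_{0j}x_{i0}$, and all other terms lie in $F_k$. So $x_{0j}x_{i0}\in L_k$. This function vanishes on the faces $x_{i0}=0$ and $x_{0j}=0$, but it is a multiple of neither $x_{i0}$ nor $x_{0j}$. Similarly, for $T=[n]\setminus\{i\}$, the function $x^T_{0j}-x_{0j}\in L_k$ indicates that the ordering starts with $ij$. It vanishes on the face $x_{ij}=0$ and is not a multiple of $x_{ij}$. This proves the first claim.

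For (5), let $u$ be the site outside $S$. The slack equals one on the orderings $\pi=\rho\,iuj\,\rho'$ and zero on all others. Let $h=f+A$, with $f\in F_k$, vanish on all others. We must show that $h(\pi)$ is constant. By (B1), $\pi$ is the only non-tight word in each of the following tests of weight $n$.

- If $\rho'$ starts with $v$, the test $\lambda(ui\bar\rho)\lambda(j\rho')$ gives $h(\pi)=R(u,i;j,v)$.
- If $\rho$ is empty, the test $[i,\lambda(uj\rho')]$ gives $h(\pi)=\alpha_{iu}-\alpha_{ij}-(-1)^n(\alpha_{ui}-\alpha_{ji})$.
- If $\rho$ ends with $v$, the test $\lambda(i\bar\rho)\lambda(uj\rho')$ gives $h(\pi)=R(i,v;u,j)$.

By the first two items, $h(\pi)$ is the same for all $\pi$ with nonempty $\rho'$. If $\rho'$ is empty and $n\ge5$, then by the third item, moving the first site of $\rho$ to the end of $\pi$ preserves $h(\pi)$.

If $n=4$, then $\sum_\pi\operatorname{sgn}(\pi)h(\pi)=0$ for all $h\in L_3$. For an $x$-variable, exchange the two other sites. For $z_w$ with $|w|=3$, the four insertions of the missing site alternate in sign. The two non-tight orderings $v\,iuj$ and $iuj\,v$ have opposite signs, so $h$ agrees on them. ◀

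For $n\ge2k-1$, the formulation contains all facets that can be written on $k$ sites.

► **Corollary 11.** *Let $k\ge3$, $n\ge2k-1$ and $|S|=k$. The facets of $P^n_k$ that have a defining inequality with all variable indices in $S$ are exactly those given by (3), (4) and (5) with all indices in $S$.*

**Proof.** These inequalities define facets by Theorem 9. Conversely, let $g=f-\sum_{i,j\in S}a_{ij}x_{ij}\ge0$ be valid, where $f\in F_k(S)$, and put $\varphi=f-\sum_{a_{ij}>0}a_{ij}x^S_{ij}$. Given $\sigma\in\Pi(S)$, separate each consecutive pair $ij$ with $a_{ij}\le0$ by a site outside $S$, and append the remaining sites. On this ordering, $g$ equals $\varphi(\sigma)$, so $\varphi\ge0$. Hence
$$g=\sum_{\sigma\in\Pi(S)}\varphi(\sigma)z_\sigma+\sum_{a_{ij}>0}a_{ij}(x^S_{ij}-x_{ij})+\sum_{a_{ij}<0}|a_{ij}|\,x_{ij}$$
is a nonnegative combination of the slacks of the stated inequalities. ◀

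## 5 Large Families of Facets

We first take $k=3$ and ask when an inequality on a set $S$ of sites defines a facet of $P^n_{\mathrm{TVE}}$, with zero coefficients on all other variables. Let
$$g=f-\sum_{ij\in E}a_{ij}x_{ij},$$
where $f\in F_3(S)$, $E$ is a set of ordered pairs of distinct sites of $S$, all $a_{ij}$ are positive, and $(f,a)\ne0$. Assume that $g\ge0$ on $\Pi(S)$, and let $\mathcal T\subseteq\Pi(S)$ be the set of tight orderings.

A *gap* of $\sigma\in\Pi(S)$ is a consecutive pair in $0\sigma0$. It is *open* if it is not in $E$. The first and the last gap are always open, and the open gaps cut $\sigma$ into *blocks*. Since $x_{ij}\le x^S_{ij}$, the inequality $g\ge0$ is valid on $\Pi([n])$. Its tight orderings arise from those in $\mathcal T$ by placing the sites of $U=[n]\setminus S$ into open gaps.

► **Theorem 12.** *Let $g$ be as above and $n\ge|S|+5$. Then $g\ge0$ defines a facet of $P^n_{\mathrm{TVE}}$ if and only if the following conditions hold.*

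- **(a)** *Every pair $ij\notin E$ of distinct elements of $S_0$ is a gap of some $\sigma\in\mathcal T$.*
- **(b)** *Every $(f',a')\in F_3(S)\times\mathbb R^E$ with $f'=\sum_{ij\in E}a'_{ij}x_{ij}$ on $\mathcal T$ is a multiple of $(f,a)$.*
- **(c)** *If functions $J_i=\beta_i+\sum_{j\in S\setminus\{i\}}\beta_{ij}y_{ij}$, $i\in S$, satisfy $\sum_{i\in B}J_i(\sigma)=0$ for all $\sigma\in\mathcal T$ and all blocks $B$ of $\sigma$, then all $J_i$ are zero.*

*In particular, the answer is the same for all $n\ge|S|+5$.*

**Proof.** By Corollary 6, the $x$-coefficients of a function in $F_3+\operatorname{span}\{x_{ij}:i,j\in S_0\}$ are unique. In particular, $g\ne0$ on $\Pi([n])$.

*Necessity.* If (a) or (b) fails, then $x_{ij}$ or $f'-\sum a'_{ij}x_{ij}$, respectively, vanishes on the face and is not a multiple of $g$. For (c), take $u\in U$ and $h=\sum_{i\in S}y_{iu}J_i\in F_3$. In a tight ordering, the sites of $S$ before $u$ form a union of blocks, so $h$ vanishes on the face. If the face is a facet, then $h=\theta g$ for some $\theta$. Uniqueness gives $\theta a=0$, so $h$ depends only on $\pi|_S$. As $h$ vanishes when $u$ is first, $h=0$. Moving $u$ past $i$ now gives $J_i=0$.

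*Sufficiency.* Let $h=f'+\sum_{u,v\in[n]_0}\alpha_{uv}x_{uv}$, with $f'\in F_3$, vanish on the face. We may change this representation by the degree equations $\sum_vx_{uv}=1$ and $\sum_ux_{uv}=1$ on $[n]_0$.

Take an open gap $ij$ of some $\sigma\in\mathcal T$, and place all of $U$ there in an arbitrary order. Corollary 6, applied to the at least five sites of $U$, shows that
$$\alpha_{uv}-\alpha_{uj}-\alpha_{iv}\quad\text{is the same for all distinct }u,v\in U.\tag{7}$$
By (7) for one gap, the degree equations of the sites in $U$ allow us to assume $\alpha_{uv}=0$ for all $u,v\in U$. Then (7) says that, for every open gap $ij$, neither $\alpha_{uj}$ nor $\alpha_{iu}$ depends on $u\in U$. By (a), every element of $S_0$ occurs as the first member of an open gap and as the second member of one. So the degree equations of $S_0$ allow us to assume that only pairs within $S_0$ have nonzero coefficients.

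Let $ij\notin E$ be such a pair. By (a), it is an open gap of some $\sigma\in\mathcal T$, and $\sigma$ has a second open gap. Let four sites of $U$ choose independently between these two gaps, and put the remaining sites of $U$ into the second one. Within a gap, arrange the sites increasingly. As a multilinear polynomial in the four binary choices, $f'$ has degree at most three, $x_{ij}$ has degree four, and all other $x$-variables on $S_0$ are constant. Hence $\alpha_{ij}=0$.

So $h=f'-\sum_{ij\in E}a'_{ij}x_{ij}$, and on tight orderings $f'$ depends only on $\pi|_S$. It remains to show that $f'\in F_3(S)$, for then (b) completes the proof.

We have $z_{ij\ell}=y_{j\ell}-y_{ji}y_{j\ell}$, and the three products that indicate the first site of a triple sum to one. Therefore $F_3$ is spanned by $F_2$ and any two of these products for each triple. We can thus write
$$f'=f_S+f_U+\sum_{u\in U}\sum_{i\in S}y_{iu}J^u_i+\sum_{\substack{u,v\in U\\u<v}}\sum_{i\in S}\big(\gamma^{uv}_i\,y_{ui}y_{uv}+\eta^{uv}_i\,y_{iu}y_{iv}\big),\tag{8}$$
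with $f_S\in F_3(S)$, $f_U\in F_3(U)$, and $J^u_i$ of the form in (c). We now compare tight extensions of each $\sigma\in\mathcal T$.

1. Placing $U$ at the end in an arbitrary order shows that $f_U$ is constant.
2. Exchanging adjacent sites $u<v$ in an open gap shows that $\gamma^{uv}$ sums to zero over the sites of $S$ after this gap. It thus sums to zero over each block, and (c) gives $\gamma^{uv}=0$.
3. Keep the rest of $U$ at the front and move $u$ across a block $B$. This gives $\sum_{i\in B}J^u_i(\sigma)=0$, so all $J^u_i$ vanish by (c).
4. Moving $u$ and $v$ together in the same way gives $\sum_{i\in B}\eta^{uv}_i=0$, so $\eta^{uv}=0$ by (c).

Hence $f'\in F_3(S)$. ◀

As an application, consider the subtour elimination constraint $x(W)\le|W|-1$, where $x(W)=\sum_{i,j\in W}x_{ij}$. Its slack is at least one whenever a site $u\notin W$ splits $W$, and the $b$-variables reveal the resulting cut. For $C\subseteq W$, let $\delta(C)$ be the set of unordered pairs in $W$ with exactly one element in $C$. The *cut polytope* on $W$ is the convex hull of the incidence vectors of these sets. It is full-dimensional [1]. For a vector $t$ and a set $X$ of its indices, we write $t(X)$ for the sum of the corresponding entries.

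► **Theorem 13.** *Let $|W|\ge3$, $u\notin W$ and $n\ge|W|+6$. If the inequality $\kappa(\delta(C))\le1$ defines a facet of the cut polytope on $W$, then*
$$x(W)+\sum_{\{i,j\}\subseteq W}\kappa_{ij}(b_{iuj}+b_{jui})\le|W|-1\tag{9}$$
*defines a facet of $P^n_{\mathrm{TVE}}$.*

**Proof.** Let $S=W\cup\{u\}$ and $\mathcal C=\{C\subseteq W:\kappa(\delta(C))=1\}$. Consider an ordering of $S$ in which $C$ is the set of sites before $u$. The slack of (9) is zero if $C\in\{\emptyset,W\}$, and it is $1-\kappa(\delta(C))\ge0$ otherwise. So $\mathcal T$ consists of all orderings with $C\in\mathcal C\cup\{\emptyset,W\}$. Their blocks are the nonempty sets among $C$, $\{u\}$ and $W\setminus C$. The orderings with $C\in\{\emptyset,W\}$ establish (a).

The family $\mathcal C$ is closed under complementation. Its cut vectors span the whole space linearly, since they affinely span a hyperplane that misses the origin. We need two observations.

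*(I) If $t(C)+\beta(\delta(C))=0$ for all $C\in\mathcal C\cup\{W\}$, then $t=0$ and $\beta=0$.* Indeed, $t(W)=0$. Adding the equations for $C$ and $W\setminus C$ gives $\beta(\delta(C))=0$ on $\mathcal C$, so $\beta=0$. Then $\sum_{\{i,j\}\in\delta(C)}t_it_j=t(C)\,t(W\setminus C)=0$ on $\mathcal C$, so $t_it_j=0$ for all $i\ne j$. Together with $t(W)=0$, this gives $t=0$.

*(II) Let $J'_i=\beta_i+\sum_{j\in W\setminus\{i\}}\beta_{ij}y_{ij}$, $i\in W$, sum to zero on $\Pi(W)$. Then their sum over an initial segment $C$ is a number $q(C)$ depending only on $C$. If $q=0$ on $\mathcal C$, all $J'_i$ vanish.* Indeed, exchanging adjacent sites gives $\beta_{ij}=\beta_{ji}$. Hence the sum is $q(C)=t(C)+\frac12\beta(\delta(C))$, where $t_i=\beta_i+\frac12\sum_j\beta_{ij}$. As $q(W)=0$, (I) applies.

To check (c), consider first the block $\{u\}$. The case $C=W$ gives $\beta_u=0$, and (I) then gives $\beta_{uj}=0$ for all $j$. For $i\in W$, write $J_i=J'_i+\beta_{iu}y_{iu}$. The block after $u$ shows that $\sum_{i\in W}J'_i=0$ (take $C=\emptyset$), and then that $q=0$ on $\mathcal C$. So all $J'_i$ vanish by (II). The block before $u$ and (I) finally give $\beta_{iu}=0$.

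To check (b), let $(f',a')$ be as there. As in (8), write $f'=f_W+\sum_{i\in W}y_{iu}J'_i$ with $f_W\in F_3(W)$. Placing $u$ first gives $f_W=\sum a'_{ij}x_{ij}$ on $\Pi(W)$. Placing it last then gives $\sum_iJ'_i=0$. For $C\in\mathcal C$, any $i\in C$ and $j\in W\setminus C$ can be the neighbors of $u$, which yields
$$a'_{ij}=-q(C).$$
For distinct $i,j,\ell\in W$, some $C\in\mathcal C$ contains $i$ but neither $j$ nor $\ell$. Otherwise, all its cut vectors $\chi$ would satisfy $\chi_{ij}+\chi_{i\ell}=\chi_{j\ell}$. Using $C$ and its complement, we get $a'_{ij}=a'_{i\ell}$ and $a'_{ji}=a'_{\ell i}$, so $a'$ is constant. After subtracting a multiple of $(f,a)$, we may assume $a'=0$. Then $f_W=0$ and $q=0$ on $\mathcal C$, so $f'=0$ by (II). ◀

The triangle inequalities $\chi_{ij}+\chi_{j\ell}+\chi_{i\ell}\le2$ define facets of the cut polytope whenever $|W|\ge3$ [1]. So Theorem 13 strengthens every subtour elimination constraint with $3\le|W|\le n-6$ to a facet.

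This triangle subfamily of (9), taken over all $W$, can be separated in polynomial time over the relaxation (1)–(5). Indeed, $|W|-x(W)$ is the $x$-capacity of the arcs leaving $W$ in the digraph on $[n]_0$. For fixed $i,j,\ell,u$, it thus suffices to compute a minimum cut from $\{i,j,\ell\}$ to $\{0,u\}$.

Finally, we count facets for every order. The functions $g_\omega$ below are the slacks of inequalities that are tight along a maximal chain of sets, as in Edmonds' greedy algorithm [4].

► **Theorem 14.** *Let $k\ge3$, $m\ge2$, $N=km+k-1$ and $n\ge3N+1$. Then $P^n_k$ has at least $(m!)^{m^{k-1}}$ facets. For fixed $k\ge3$ and $n\to\infty$, its number of facets is $n^{\Theta(n^k)}$.*

**Proof.** A face has at most as many facets as the polytope, so we may pass to faces.

*A face indexed by a cube.* Name the sites $v_1,\dots,v_N$ and $s_0,\dots,s_{n-N-1}$. Fix the order $s_0s_1s_2\cdots$, and call the space between $s_{t-1}$ and $s_t$ slot $t$. Require each $v_j$ to lie in slot $j$ or in slot $N+j$, and record this by $\xi_j=0$ or $\xi_j=1$, respectively. These requirements fix $z$-variables of length at most three to $0$ or $1$. They thus define a face whose vertices correspond to all $\xi\in\{0,1\}^N$.

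On this face, each $x$-variable depends on at most one bit, and each $z$-variable depends on at most $k$ bits. Conversely, $\xi_j=z_{s_Nv_j}$, and for $j_1<\dots<j_r$ with $2\le r\le k$,
$$z_{v_{j_r}v_{j_1}\cdots v_{j_{r-1}}}=(1-\xi_{j_r})\,\xi_{j_1}\cdots\xi_{j_{r-1}}.$$
So the affine functions on this face are exactly the multilinear polynomials in $\xi$ of degree at most $k$.

*A smaller face.* Divide the bits into *switches* $e_1,\dots,e_{k-1}$, *data bits* $d_1,\dots,d_m$, and $k-1$ groups of $m$ *address bits*. A *full address* $\omega$ consists of one bit from each group, and $\xi^\omega$ denotes their product. Impose, in this order:

1. $\xi_j\xi_{j'}=0$ for all distinct bits of the same group;
2. $\xi^\omega(1-e_t)=0$ for all $\omega$ and $t$;
3. $e_1\cdots e_{k-1}-\sum_\omega\xi^\omega=0$.

Each left-hand side has degree at most $k$ and is nonnegative given the earlier conditions, so we obtain a face $Q$. Its vertices have at most one active bit per group, and they have $e=\mathbf 1$ if and only if the active address bits form a full address.

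*Facets of $Q$.* Let $s=\sum_jd_j$ and $g_0=(s-1)(s-2)$. Comparing coefficients shows that every multilinear polynomial in $d$ of degree at most two that vanishes for $s\in\{1,2\}$ is a multiple of $g_0$. For each $\omega$, choose a permutation $r_\omega$ of $[m]$ and put
$$g_\omega=\sum_j(2r_\omega(j)-1)\,d_j-s^2.$$
The sum of $s$ distinct positive odd numbers is at least $s^2$. Hence $g_\omega\ge0$, with equality exactly at the $m+1$ affinely independent points with supports $\{j:r_\omega(j)\le t\}$, $0\le t\le m$. With $H=(1-e_1-e_2)\,e_3\cdots e_{k-1}$, define
$$g=Hg_0+\sum_\omega\xi^\omega(g_\omega+g_0).$$
As $g_\omega+g_0$ is affine in $d$, the degree of $g$ is at most $k$. Let $e^*=(0,0,1,\dots,1)$. On $Q$, we have $g=g_\omega$ at the full address $\omega$, $g=g_0$ if $e=e^*$, and $g=0$ otherwise. So $g\ge0$ is valid for $Q$.

Let $h$ be multilinear of degree at most $k$ and vanish on the zeros of $g$ in $Q$. Discard all monomials with two bits from one group. Write $h=h_0+\sum_\omega\xi^\omega h_\omega$, where no monomial of $h_0$ contains a full address and each $h_\omega$ is affine in $(e,d)$.

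For $e\notin\{e^*,\mathbf 1\}$, the polynomial $h_0(e,\cdot)$ vanishes for all non-full addresses and all $d$. It is thus the zero polynomial, as one sees by evaluating it at the support of a minimal monomial. Interpolation in $e$ gives
$$h_0=H\varphi+e_1\cdots e_{k-1}\,\psi,$$
where $\varphi$ and $\psi$ contain no switches. The degree bound forces $\deg\varphi\le2$ and $\deg\psi\le1$.

Taking $e=e^*$ shows that $\varphi$ vanishes at all non-full addresses when $s\in\{1,2\}$. So the coefficient of each address monomial in $\varphi$ is a multiple of $g_0$, and $\deg\varphi\le2$ gives $\varphi=\theta g_0$ for some $\theta\in\mathbb R$. Hence $h-\theta g$ vanishes at all vertices of $Q$ with a non-full address. At a full address $\omega$, it is affine in $d$ and vanishes on the zeros of $g_\omega$, so it vanishes there as well. Therefore $g\ge0$ defines a facet of $Q$.

This facet determines all $m^{k-1}$ permutations $r_\omega$, which proves the first claim. Choosing $m$ as large as possible gives $n^{\Omega(n^k)}$ facets. For the upper bound, a 0/1-polytope of dimension $M$ has $O((M-2)!)$ facets [5], and $M=O(n^k)$ by Corollary 5. ◀

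## 6 Conclusion

We have determined the affine hull of $P^n_k$ for all $n>k\ge3$. The succession variables interact linearly with the order variables only for $n=k+1$, through the equations (6). From $n=k+2$ on, every inequality of the formulation of order $k$ defines a facet. For $P^n_{\mathrm{TVE}}$, Theorem 12 reduces the facet property after adding at least five sites to three conditions on the original sites, and it yields an exponential family of facets with a polynomially separable subfamily.

We do not know whether five additional sites are needed in Theorem 12, or which inequalities (9) define facets when $|W|>n-6$. We have also not carried out computational experiments, so the benefit of (9) in a branch-and-cut algorithm remains to be measured.
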